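\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\R{{\mathbb R}}
\let\eps\varepsilon
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{Remark}{Remark}

\title{Turnpike theorems at every discount rate for scalar or separable convex control problems with monotone memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long-run behaviour of optimal paths for the problem
\[\inf_u\int_0^{+\infty}e^{-\lambda t}L(x,u)\,dt,\qquad
\dot x(t)=bx(t)+u(t)+\int_0^{+\infty}A(s)x(t-s)\,ds,\]
where $L$ is strongly convex and $C^{1,1}$ on bounded sets, $A$ is an integrable scalar kernel and $\lambda>0$ is arbitrary. We prove that optimal paths with bounded state and costate converge to the set of steady states in two cases: when $x$ is scalar and $A$ is completely monotone, and, in any dimension, when $L$ is separable and $A$ is nonincreasing. The second condition is exact: every other kernel produces an optimal cycle in some separable problem. The first result rests on a winding inequality which characterizes completely monotone kernels. For Ramsey's growth model with a nonincreasing distribution of production lags, Inada conditions and bounded relative risk aversion, we prove that the optimal path issued from any history bounded away from $0$ and $\infty$ converges to the modified golden rule.
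\end{abstract}

\section{Introduction}

A basic question about an infinite horizon control problem is whether its optimal paths settle down or fluctuate forever. Without memory the answer is classical. Strongly convex problems have the turnpike property when the discount rate is small (D.~Cass and K.~Shell \cite{cs}, R.T.~Rockafellar \cite{rock}), and may have optimal cycles otherwise (J.~Benhabib and K.~Nishimura \cite{bn}). Two classes converge at \emph{every} discount rate: problems with one state variable, such as Ramsey's model (D.~Cass \cite{cass}, R.~Hartl \cite{hartl}), and separable problems (J.~Scheinkman \cite{sch}).

\smallskip

Memory removes the basis of these two results. G.~Carlier and R.~Tahraoui \cite{ct} studied dynamics of the form $\dot x=F(x,u,A*x)$, where
\[A*x(t):=\int_0^{+\infty}A(s)x(t-s)\,ds,\]
and characterized the value function by a Hamilton-Jacobi-Bellman equation on an infinite-dimensional space of histories. Even in the most favourable case they consider, a scalar state and an exponential kernel, the problem is two-dimensional. Memory is indeed a standard source of optimal oscillations: we refer to J.~Benhabib and A.~Rustichini \cite{br} for vintage capital, to P.~Asea and P.~Zak \cite{az} for time to build, and to E.~Dockner and G.~Feichtinger \cite{df} for habits. Optimal feedbacks for concave problems with delay were constructed by S.~Federico, B.~Goldys and F.~Gozzi \cite{fgg}, equilibria of vintage models were studied by S.~Faggian, F.~Gozzi and P.~Kort \cite{fgk}, and planar problems are covered by the Poincar\'e-Bendixson theory of F.~Colonius and M.~Sieveking \cite{colsie}. For nonlinear problems with a general kernel, the convergence results known to us are local or restrict the size of some parameter.

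\smallskip

Our purpose is to find conditions on the \emph{shape} of the memory under which both classical results survive. We consider
\begin{equation}\label{pb}
\inf_u\int_0^{+\infty}e^{-\lambda t}L(x(t),u(t))\,dt,\qquad \dot x=bx+u+A*x,
\end{equation}
with $L$ strongly convex and $C^{1,1}$ on bounded sets, and $A$ scalar and integrable. For every $\lambda>0$ we prove the following.
\begin{itemize}
\item If $x$ is scalar and $A$ is completely monotone, optimal paths with bounded state and costate converge to the set of steady states (Theorem \ref{scalar}).
\item In any dimension, the same holds if $L(x,u)=L_1(x)+L_2(u)$ and $A$ is nonincreasing. Conversely, any other kernel has an optimal cycle for some dimension, some separable cost and some $b$ and $\lambda$ (Theorem \ref{separable}).
\item In Ramsey's model $\dot k=A*f(k)-\delta k-c$, with $A$ nonincreasing, Inada conditions and bounded relative risk aversion, the optimal path converges to the modified golden rule from every history bounded away from $0$ and $\infty$ (Theorem \ref{ramsey}). Here the bounds on the path are proved, not assumed.
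\end{itemize}
In the first two statements boundedness is automatic when $b+\Vert A\Vert_{L^1}<0$. It is also automatic for the Volterra equation $x=A*u$, to which we extend both convergence results (Theorem \ref{volterra}).

\smallskip

The idea behind the first statement is geometric. The state lags behind the control, so the pair $(u,x)$ turns counterclockwise. The costate anticipates the marginal cost, so the corresponding dual pair turns clockwise. But the two pairs are related by the gradient of a convex function, which preserves orientation. A comparison of enclosed areas does not yield a contradiction, because a curve may have loops of both orientations and the gradient distorts their areas. One needs the winding number to have a sign around \emph{every point} of the plane. Theorem \ref{winding} shows that this property characterizes completely monotone kernels. It is proved on the finite-dimensional reductions attached to sums of exponentials, by induction on their number, with a bound that does not depend on that number.

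\smallskip

Several ingredients have antecedents. Lemma \ref{mono} is a known inequality, of the kind used by G.~Zames and P.~Falb \cite{zf} and, for Volterra equations without control, by S.-O.~Londen \cite{londen}. Counterclockwise systems in the sense of signed area were studied by D.~Angeli \cite{angeli}, and W.A.~Day \cite{day} gave a different characterization of complete monotonicity by work along closed paths. Our induction combines the continued fraction algorithm of Stieltjes with Lyapunov functions in the spirit of T.~Zelenyak \cite{zel} and of B.~Fiedler and T.~Gedeon \cite{fg}. Our cycles use convex interpolation as in \cite{thg}; rotation invariant cycles serve a similar purpose for optimization algorithms in \cite{gtd}.

\smallskip

Section \ref{prelim} contains the assumptions and the optimality system. Section \ref{ineq} gives the inequalities for memory operators. In section \ref{conv} we prove convergence and construct the cycles. Section \ref{secramsey} treats Ramsey's model, and section \ref{variants} contains variants and an open question.

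\section{Assumptions and preliminaries}\label{prelim}

\subsection{The optimal control problem}

In \eqref{pb}, $x(t)\in\R^d$, $b\in\R$ and $\lambda>0$. The value $x(0)$ and a bounded measurable history $x(-s)=z(s)$, $s>0$, are prescribed. We assume:
\begin{itemize}
\item \textbf{(H1)} controls are measurable with values in a nonempty compact convex set $K\subset\R^d$;
\item \textbf{(H2)} $A\in L^1((0,+\infty),\R)$, and we set $a:=\Vert A\Vert_{L^1}$;
\item \textbf{(H3)} $L:\R^d\times\R^d\to\R_+$ is strongly convex with Lipschitz gradient on every ball.
\end{itemize}
By (H2), a nonincreasing kernel is nonnegative. The kernel is \emph{completely monotone} if
\begin{equation}\label{cm}
A(s)=\int_{(0,+\infty)}e^{-\delta s}\,d\mu(\delta),\qquad \mu\ge0,\qquad \int\delta^{-1}d\mu(\delta)=a.
\end{equation}
Examples are positive sums of exponentials, $(1+s)^{-\alpha}$ for $\alpha>1$, and $s^{-\alpha}e^{-s}$ for $0<\alpha<1$. We write
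\[A_\lambda(s):=e^{-\lambda s}A(s),\qquad A^\star p(t):=\int_0^{+\infty}A_\lambda(s)p(t+s)\,ds.\]
If $A$ is nonincreasing or completely monotone, so is $A_\lambda$. Throughout, $C$ denotes constants that do not depend on the time $T$.

\subsection{The optimality system}

\begin{defi}
A \emph{bounded extremal} is a triple $(x,u,p)$ of bounded functions such that, for $t>0$, with $q:=\nabla_xL(x,u)$,
\begin{align}
&\dot x=bx+u+A*x,\label{state}\\
&\dot p=(\lambda-b)p-A^\star p+q,\label{adj}\\
&u(t)\mbox{ maximizes } v\mapsto p(t)\cdot v-L(x(t),v)\mbox{ over }K.\label{max}
\end{align}
A \emph{steady state} is the first component of a solution which is constant on $\R$.
\end{defi}

\begin{prop}\label{pmp}
Assume that (H1)--(H3) hold.
\begin{enumerate}
\item If $b+a<0$, problem \eqref{pb} has a unique solution, and it is part of a bounded extremal.
\item For any $b$, a solution for which $x$ is bounded and $u$ stays in a compact subset of the interior of $K$ is part of a bounded extremal.
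\item If $\lambda>|b|+a$, a bounded extremal is the unique solution of \eqref{pb} for its initial data.
\end{enumerate}
\end{prop}

\begin{proof}
A variation $w$ of the control produces the variation $\xi$ of the state given by $\dot\xi-b\xi-A*\xi=w$, $\xi=0$ for $t\le0$.

1. Let $E(s):=e^{bs}$. Since $\Vert E*A\Vert_{L^1}<1$, the equation $R=E+E*A*R$ has a solution in $L^1(\R_+)$. Hence $\xi=R*w$ and the trajectories are uniformly bounded. The cost is strictly convex and continuous on a weakly compact convex subset of $L^2(e^{-\lambda t}dt)$, so it has a unique minimizer. Its derivative in the direction $w$ is $\int e^{-\lambda t}(\nabla_uL-p)\cdot w$, with $p:=-R^\star q$. This gives \eqref{max}, and $p=E^\star(A^\star p-q)$ gives \eqref{adj}.

2. Small variations $\xi\in C_c^\infty(0,+\infty)$ are admissible. They give \eqref{adj} for $p:=\nabla_uL(x,u)$.

3. Every admissible variation satisfies $\xi=O(e^{\lambda't})$ with $\lambda'<\lambda$. By convexity and \eqref{max}, it increases the cost by at least $\int e^{-\lambda t}(q\cdot\xi+p\cdot w)$, and by more if $w\ne0$. This integral vanishes by \eqref{adj} and an integration by parts.
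\end{proof}

\begin{lem}\label{limits}
Along a bounded extremal, $x,u,p,q$ are Lipschitz on $\R_+$. If moreover $\dot x\in L^2(\R_+)$, every limit point of $x(t)$ as $t\to+\infty$ is a steady state.
\end{lem}

\begin{proof}
The derivatives of $x$ and $p$ are bounded, and by (H3) the maximizer in \eqref{max} is a locally Lipschitz function of $(x,p)$. This proves the first claim. Let $t_n\to+\infty$. Along a subsequence, $(x,u,p)(\cdot+t_n)$ converges locally uniformly to a bounded solution on $\R$. Its first component is constant, hence so are $u$ and $q$. The conditions on $p$ are then affine or convex, and any limit point of its means over $[-T,T]$ is a constant satisfying them.
\end{proof}

\section{Two inequalities for memory operators}\label{ineq}

\subsection{Nonincreasing kernels}

\begin{lem}\label{mono}
Let $A\in L^1$ be nonincreasing and $\Phi$ convex. Let $x$ and $\Phi(x)$ be bounded on $(-\infty,T]$, and $\pi(t)\in\partial\Phi(x(t))$ on $[0,T]$. If $\pi$ is Lipschitz, then
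\begin{equation}\label{monoineq}
\int_0^T(A*x)\cdot\dot\pi\,dt\le 2a\left(\Vert x\Vert_\infty\Vert\pi\Vert_\infty+\Vert\Phi(x)\Vert_\infty\right).
\end{equation}
\end{lem}

\begin{proof}
Replacing $A$ by $\min(A,n)$, we may assume that $\nu:=-dA$ is a finite positive measure. For bounded $h$ we have $\frac{d}{dt}A*h=\int(h(t)-h(t-s))\,d\nu(s)$ a.e. By convexity,
\begin{equation}\label{pointwise}
\pi\cdot\frac{d}{dt}A*x\ge\int\big(\Phi(x(t))-\Phi(x(t-s))\big)\,d\nu(s)=\frac{d}{dt}A*\Phi(x).
\end{equation}
It remains to integrate by parts.
\end{proof}

\subsection{Completely monotone kernels}

For a continuous function $\rho:\R^2\to[0,M]$, we set $Q_\rho(\xi,J):=\int_0^J\rho(\xi,j)\,dj$.

\begin{lem}\label{ladder}
Let $B$ be a symmetric positive definite $n\times n$ matrix and $v\in\R^n$. Let $x:[0,T]\to\R$ and $e:[0,T]\to\R^n$ be Lipschitz and satisfy $B\dot e=-e+\dot x\,Bv$. Then
\[\int_0^TQ_\rho(x,v\cdot e)\,\dot x\,dt\ge-\frac M2|e(0)|^2.\]
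\end{lem}

\begin{proof}
We argue by induction on $n$. If $n=0$ or $v=0$, the integral is zero. Otherwise set
\[J:=v\cdot e,\qquad \ell:=|v|^{-2},\qquad x_1:=x-\ell J,\qquad e_1:=e-\ell Jv\in v^\perp.\]
Then $|e|^2=\ell J^2+|e_1|^2$ and
\begin{equation}\label{e1}
B\dot e_1=-e+\dot x_1Bv.
\end{equation}
Let $\Pi$ be the orthogonal projection on $v^\perp$, let $B_1$ be the restriction of $\Pi B$ to $v^\perp$, and define $v_1\in v^\perp$ by $B_1v_1=\Pi Bv$. Projecting \eqref{e1} gives
\[B_1\dot e_1=-e_1+\dot x_1B_1v_1,\]
a system of the same form in dimension $n-1$. Since $B(v-v_1)$ is orthogonal to $v^\perp$, the scalar product of \eqref{e1} with $v-v_1$ gives
\begin{equation}\label{J}
J=v_1\cdot e_1+\gamma\dot x_1,\qquad \gamma:=B(v-v_1)\cdot(v-v_1)\ge0.
\end{equation}

Now define $\rho_1(\xi,j):=\rho(\xi+\ell j,j)$, which also takes values in $[0,M]$, and
\[S(x,x_1):=\int_{x_1}^xQ_\rho\Big(\xi,\frac{\xi-x_1}{\ell}\Big)\,d\xi.\]
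We have $0\le S\le M\ell J^2/2$, $\partial_xS=Q_\rho(x,J)$ and $\partial_{x_1}S=-Q_{\rho_1}(x_1,J)$. As $Q_{\rho_1}$ is nondecreasing in its second variable, \eqref{J} yields
\[Q_\rho(x,J)\,\dot x=\frac{dS}{dt}+Q_{\rho_1}(x_1,J)\,\dot x_1\ge\frac{dS}{dt}+Q_{\rho_1}(x_1,v_1\cdot e_1)\,\dot x_1.\]
By the induction hypothesis, the integral of the right-hand side is at least $-\frac M2(\ell J(0)^2+|e_1(0)|^2)$.
\end{proof}

\begin{thm}\label{winding}
Let $A\in L^1$ be continuous on $(0,+\infty)$. The following are equivalent.
\begin{enumerate}
\item $A$ is completely monotone.
\item For every $P\in C^1(\R^2)$ with $0\le\partial_2P\le M$, and every bounded measurable $x:(-\infty,T]\to\R$ which is continuous with bounded variation on $[0,T]$,
\begin{equation}\label{windineq}
\int_0^TP(x,A*x)\,dx\le\int_{x(0)}^{x(T)}P(\xi,a\xi)\,d\xi+2Ma\Vert x\Vert_\infty^2.
\end{equation}
\item For every smooth periodic $x$, the closed curve $(x,A*x)$ has a nonnegative winding number around every point not on it.
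\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Step 1}: 1 implies 2. By piecewise affine interpolation we may assume that $x$ is Lipschitz on $[0,T]$. By approximation in $L^1$ we may assume that $A(s)=\sum_{j=1}^na_j\delta_je^{-\delta_js}$, with $a_j,\delta_j>0$ and $\sum a_j=a$. Lemma \ref{ladder} applies to
\[B:=\mathrm{diag}(1/\delta_j),\qquad v_j:=\sqrt{a_j},\qquad e_j:=\sqrt{a_j}\,\big(x-\delta_je^{-\delta_j\cdot}*x\big),\]
for which $v\cdot e=ax-A*x$ and $|e(0)|^2\le4a\Vert x\Vert_\infty^2$. With $\rho(\xi,j):=\partial_2P(\xi,a\xi-j)$ we have $Q_\rho(x,v\cdot e)=P(x,ax)-P(x,A*x)$, and \eqref{windineq} follows.

\smallskip

\textbf{Step 2}: 2 implies 3. Taking for $T$ a large number of periods, we get $\oint P\,dx\le0$. By Green's formula, $\oint P\,dx=-\iint w\,\partial_2P$, where $w$ is the winding number. Hence $w\ge0$.

\smallskip

\textbf{Step 3}: 3 implies 1. By the Bernstein-Widder theorem \cite[Ch.~VI]{widder}, if all the matrices $(A(s_i+s_j))_{i,j}$, $0<s_1<\dots<s_N$, are positive semidefinite, then $A(s)=\int_\R e^{-\delta s}d\mu(\delta)$ with $\mu\ge0$. Integrability then gives \eqref{cm}.

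Suppose that one of these matrices has an eigenvector $c$ with eigenvalue $-\kappa<0$. Deleting indices, we may assume that no $c_i$ vanishes. Split the indices into maximal blocks of consecutive ones on which $c_i$ has constant sign. Let $\sigma_1,\dots,\sigma_n$ be these signs, and let $t_l$ be one of the $s_i$ of the $l$-th block. For $\tau$ large, choose a smooth $\tau$-periodic function $x_0$, with the sign of $c_i$ at each $-s_i$, whose zeros in $(-\tau/2,\tau/2]$ are simple and are the following $2n$ points: one between any two consecutive blocks of points $-s_i$, the points $t_1,\dots,t_n$, and $\tau/2$. Then $\dot x_0$ has the sign $-\sigma_l$ at $t_l$ and the sign $\sigma_n$ at $\tau/2$.

Let $\varphi\ge0$ be a smooth bump of mass one supported near $0$. Let $x$ be the sum of $\eta x_0$ and of the periodization of $\sum c_i\varphi(\cdot+s_i)$, and let $y:=A*x$. The function $x$ has the same zeros as $x_0$. Taking first $\varphi$ narrow, then $\tau$ large, then $\eta>0$ small, we make each $y(s_i)$ as close as we wish to $-\kappa c_i$, and $y(\tau/2)$ to $0$. So there is a number $\beta$ of sign $-\sigma_n$ with $|y(\tau/2)|<|\beta|<\min_l|y(t_l)|$. At $n+1$ of the $2n$ zeros, $y-\beta$ then has the sign of $\dot x$.

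Let $H:\R\to[-1,1]$ be smooth, nondecreasing, and equal to the sign function outside a small enough neighbourhood of $0$. Take $P(\xi,y):=\chi(\xi)H(y-\beta)$, where $\chi\ge0$ approaches the Dirac mass at $0$. Then $\oint P\,dx$ tends to
\[\sum_{x(t)=0}\mathrm{sgn}(\dot x(t))\,H(y(t)-\beta)\ge(n+1)-(n-1)>0.\]
By Green's formula this contradicts 3.
\end{proof}

\begin{Remark}\label{reverse}
We shall also apply \eqref{monoineq} and \eqref{windineq} to the kernel $A_\lambda$ and the function $t\mapsto p(T-t)$, with $p$ bounded on $\R_+$. Under the corresponding assumptions they become
\[\int_0^T(A^\star p)\cdot\dot\pi\,dt\ge-C\quad\mbox{for }\pi\in\partial\Phi(p),\qquad\int_0^TP(p,A^\star p)\,dp\ge-C.\]
\end{Remark}

\section{Convergence and cycles}\label{conv}

\subsection{Scalar problems}

\begin{lem}\label{area}
Let $A$ be completely monotone and $G:\R^2\to\R$ convex with a bounded Lipschitz gradient. Let $q,p$ be bounded, continuous and of locally bounded variation on $\R_+$, and set $(x,u):=\nabla G(q,p)$. If \eqref{adj} holds, or if $p=-A^\star q$, then
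\[\int_0^Tu\,dx\le C,\qquad\forall T>0.\]
\end{lem}

\begin{proof}
When $G$ is mollified, $x$ and $u$ converge uniformly and their variations on $[0,T]$ stay bounded, so the integral converges. We may thus assume that $G$ is smooth, provided $C$ depends on $G$ only through bounds on $\nabla G$ and $D^2G$. By convexity, $\rho:=\det D^2G$ is nonnegative and bounded. Set
\[P_1(p,q):=\int_0^q\rho(q',p)\,dq',\qquad P_2(q,p):=\int_0^p\rho(q,p')\,dp'.\]
Since $du\wedge dx=\rho\,dp\wedge dq$, the forms $u\,dx+P_1\,dp$ and $u\,dx-P_2\,dq$ are closed on the $(q,p)$ plane. Their integrals along the curve equal their integrals along the segment joining its endpoints, and these are bounded.

If \eqref{adj} holds, then $q=\dot p+A^\star p-(\lambda-b)p$. As $P_1$ is nondecreasing in $q$, remark \ref{reverse} gives
\[\int_0^TP_1(p,q)\,\dot p\,dt\ge\int_0^TP_1\big(p,A^\star p-(\lambda-b)p\big)\,\dot p\,dt\ge-C.\]
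If $p=-A^\star q$, the same remark with $P(q,r):=-P_2(q,-r)$ gives $\int_0^TP_2(q,p)\,dq\le C$. In both cases the claim follows.
\end{proof}

\begin{thm}\label{scalar}
Assume that (H1)--(H3) hold, that $d=1$ and that $A$ is completely monotone. For all $b\in\R$ and $\lambda>0$, every bounded extremal satisfies
\[\int_0^{+\infty}|\dot x|^2\,dt<+\infty,\]
and every limit point of $x(t)$ as $t\to+\infty$ is a steady state. If $b+a<0$, this applies to every optimal path.
\end{thm}

\begin{proof}
Let
\[G(q,p):=\max\{q\xi+pv-L(\xi,v)\;:\;|\xi|\le\Vert x\Vert_\infty,\ v\in K\}.\]
By (H3), $G$ has a bounded Lipschitz gradient. By \eqref{max} and the definition of $q$, we have $(x,u)=\nabla G(q,p)$ along the extremal. Lemma \ref{area}, and \eqref{windineq} with $P(\xi,y)=y$, then give
\[\int_0^T\dot x^2=\int_0^Tu\dot x+\int_0^T(A*x)\dot x+\frac b2\big(x(T)^2-x(0)^2\big)\le C.\]
We conclude by lemma \ref{limits} and proposition \ref{pmp}.
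\end{proof}

The set of limit points is connected. Hence $x(t)$ converges whenever the steady states are isolated.

\begin{Remark}
Without memory, convexity in $x$ is not needed \cite{hartl}. With memory it is needed, even for $A(s)=e^{-s}$. Take $b=5$, $\lambda=1$, $K=[-6,6]$ and $L=u^2+V(x)$, where $V$ is smooth, $V(x)\ge\max(-26x^2,x^2-C)$, and $V(x)=-26x^2$ on $[-1,1]$. For $\Delta(\zeta):=\zeta-5-1/(\zeta+1)$ one computes
\[\Delta(i)\Delta(1-i)=26,\qquad|\Delta(\tfrac12+i\omega)|^2-26=\frac{(s-1)^2+1}{s+2}>0,\quad s:=\tfrac14+\omega^2.\]
The first identity says that $x=\cos t$ is critical for the cost $u^2-26x^2$. By the second and Plancherel's formula, the second variation is positive. Hence $\cos t$ is optimal for its own history.
\end{Remark}

\subsection{Separable problems}

We call $L$ \emph{separable} if $L(x,u)=L_1(x)+L_2(u)$. We say that a smooth $\tau$-periodic function $\zeta$ has a \emph{sharp minimum at $0$} if $\zeta(s)-\zeta(0)\ge c\,\mathrm{dist}(s,\tau\mathbb Z)^2$ for some $c>0$. Sharp maxima are defined likewise. These properties are stable under $C^2$-small perturbations whose derivative vanishes at $0$.

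\begin{lem}\label{interp}
Let $(O_t)$ be a $\tau$-periodic one-parameter group of rotations of $\R^d$, and $X(t):=O_tX_0$, $Y(t):=O_tY_0$. If $s\mapsto Y_0\cdot X(s)$ has a sharp maximum at $0$, there is a strongly convex $\Phi\ge0$ with Lipschitz gradient such that $\nabla\Phi(X(t))=Y(t)$ for all $t$.
\end{lem}

\begin{proof}
Let $\tilde Y:=Y-\eta X$ and $\tilde X:=X-\eta\tilde Y$. The functions $X_0\cdot X(s)$ and $Y_0\cdot Y(s)$ are even, and $X_0\cdot Y(s)=Y_0\cdot X(-s)$. So for small $\eta>0$ the function $\tilde Y(0)\cdot\tilde X(s)$ is still maximal at $0$. The convex function $h(Z):=\max_t\tilde Y(t)\cdot Z$ therefore satisfies $\tilde Y(t)\in\partial h(\tilde X(t))$. Its Moreau envelope $h_\eta(Z):=\min_{Z'}\{h(Z')+|Z-Z'|^2/(2\eta)\}$ has a Lipschitz gradient, equal to $\tilde Y(t)$ at $X(t)$. We take $\Phi:=h_\eta+\frac\eta2|\cdot|^2$ plus a constant.
\end{proof}

\begin{thm}\label{separable}
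Let $A\in L^1((0,+\infty),\R)$.
\begin{enumerate}
\item If $A$ is nonincreasing, the conclusions of theorem \ref{scalar} hold for all $d$, $b$, $\lambda$, every $K$ satisfying (H1) and every separable $L$ satisfying (H3).
\item If $A$ is not a.e.\ equal to a nonincreasing function, there exist $d$, $b$, $\lambda$, a ball $K$, a separable $L$ satisfying (H3) and initial data for which the unique optimal path is a nonconstant periodic bounded extremal.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Step 1}: convergence. Here $q=\nabla L_1(x)$ and $u=\nabla H(p)$, where $H(p):=\max_{v\in K}\{p\cdot v-L_2(v)\}$. By convexity, $\dot x\cdot\dot q\ge m|\dot x|^2$ for some $m>0$, and $\dot p\cdot\dot u\ge0$. Moreover $x\cdot\dot q$ and $p\cdot\dot u$ are the derivatives of the bounded functions $x\cdot q-L_1(x)$ and $p\cdot u-H(p)$. Lemma \ref{mono} and remark \ref{reverse} now give
\begin{align*}
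\int_0^Tu\cdot\dot q&=\int_0^T(\dot x-bx-A*x)\cdot\dot q\ge m\int_0^T|\dot x|^2-C,\\
\int_0^Tq\cdot\dot u&=\int_0^T(\dot p-(\lambda-b)p+A^\star p)\cdot\dot u\ge-C.
\end{align*}
The left-hand sides add up to $[u\cdot q]_0^T$, which is bounded. This proves 1.

\smallskip

\textbf{Step 2}: under the assumption of 2, there are $b$, $\lambda>|b|+a$ and a trigonometric polynomial $\zeta$ such that both
\[D_1\zeta:=\dot\zeta-b\zeta-A*\zeta,\qquad D_2\zeta:=-\dot\zeta-(\lambda-b)\zeta+A_\lambda*\zeta\]
have a sharp maximum at $0$.

Set $\Lambda(\zeta):=A*\dot\zeta(0)-\ddot\zeta(0)$. By assumption there is $\varphi\in C_c^\infty(0,+\infty)$, $\varphi\ge0$, with $\int A\dot\varphi<0$. For a large period $\tau$, the periodization $\zeta_+$ of $\varphi(-t)$ vanishes near $0$ and satisfies $\Lambda(\zeta_+)>0$. Let $\omega:=2\pi/\tau$. For a large integer $N$, $\zeta_-:=1-\cos N\omega t$ satisfies $\Lambda(\zeta_-)<0$. Adding a small positive multiple of $1-\cos\omega t$ to $\zeta_\pm$ and approximating, we get two trigonometric polynomials with a sharp minimum at $0$ on which $\Lambda$ has opposite signs. A convex combination $\zeta_0$ of them has a sharp minimum at $0$ and satisfies $\Lambda(\zeta_0)=0$.

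The derivative of $\dot\zeta_0-A*\zeta_0$ vanishes at $0$. We can thus fix $b$ so large that $D_1\zeta_0$ has a sharp maximum at $0$. Let $n$ bound the degrees of the two polynomials. On trigonometric polynomials of degree at most $n$, $\lambda^{-1}D_2$ tends to minus the identity as $\lambda\to+\infty$. The linear forms $(D_1\zeta)'(0)=-\Lambda(\zeta)-b\dot\zeta(0)$ and $\dot\zeta(0)$ are independent on this space and vanish at $\zeta_0$. Hence there are $\zeta_\lambda\to\zeta_0$ with $(D_1\zeta_\lambda)'(0)=(D_2\zeta_\lambda)'(0)=0$. For $\lambda$ large, $\zeta:=\zeta_\lambda$ has the required properties.

\smallskip

\textbf{Step 3}: the cycle. Dropping the constant term, write $\zeta(s)=\mathrm{Re}\sum_{k=1}^n\alpha_ke^{ik\omega s}$. In $\R^d=\mathbb C^n$, let
\[x(t):=(\alpha_ke^{ik\omega t})_k,\qquad p(t):=(e^{ik\omega t})_k,\qquad t\in\R,\]
and define $u$ and $q$ by \eqref{state} and \eqref{adj}. All four curves are orbits of one group of rotations, and $p(t)\cdot x(s)=\zeta(s-t)$. Therefore
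\[p(0)\cdot u(s)=D_1\zeta(s),\qquad q(0)\cdot x(s)=D_2\zeta(s).\]
Lemma \ref{interp} provides $L_1$ and $L_2$ with $\nabla L_1(x)=q$ and $\nabla L_2(u)=p$. If the ball $K$ contains the values of $u$, then $(x,u,p)$ is a nonconstant periodic extremal. It is the unique optimum by proposition \ref{pmp}.
\end{proof}

\section{Ramsey's model with memory}\label{secramsey}

\subsection{The model}

Suppose that the output $f(k)$ of the capital $k$ becomes available after a lag with density $A$. The planner solves
\begin{equation}\label{pbram}
\sup_{c\ge0,\ k\ge0}\int_0^{+\infty}e^{-\lambda t}U(c)\,dt,\qquad\dot k=A*f(k)-\delta k-c,
\end{equation}
where $\lambda,\delta>0$ and $k$ is prescribed on $(-\infty,0]$. In the variable $x=f(k)$, the dynamics have the form considered in \cite{ct}. We assume:
\begin{itemize}
\item \textbf{(R1)} $A$ is nonincreasing and $\int A=1$;
\item \textbf{(R2)} $f,U\in C^2(0,+\infty)$ have negative second derivatives, $f(0)=f(0^+)=0$, $U(0)=U(0^+)\ge-\infty$, $f'(0^+)=U'(0^+)=+\infty$, $f'(+\infty)=U'(+\infty)=0$, and $-cU''(c)/U'(c)$ is bounded;
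\item \textbf{(R3)} the prescribed history is measurable with values in a compact subset of $(0,+\infty)$.
\end{itemize}
Set $\rho:=\lambda+\delta$ and $\hat a:=\int A_\lambda<1$. The \emph{modified golden rule} is defined by $\hat af'(k^*)=\rho$ and $c^*:=f(k^*)-\delta k^*$. With $c(p):=(U')^{-1}(p)$, the optimality system is
\begin{equation}\label{sysram}
\dot k=A*f(k)-\delta k-c(p),\qquad\dot p=\rho p-f'(k)\,A^\star p.
\end{equation}

\subsection{Bounds on the optimal path}

\begin{prop}\label{bounds}
Under (R1)--(R3), problem \eqref{pbram} has a unique solution. It is given by a solution $(k,p)$ of \eqref{sysram} with values in a compact subset of $(0,+\infty)^2$.
\end{prop}

\begin{proof}
Fix $M$ strictly above the history with $f(M)<\delta M$. Let $\kappa<k^*$ be a small positive number, strictly below the history, to be chosen in step 2. Set
\[\beta:=f'(\kappa),\qquad c_\kappa:=f(\kappa)-\delta\kappa>0,\qquad\bar p:=e^\rho U'(c_\kappa).\]
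Consider \eqref{sysram} on $[0,T]$ with $p=\bar p$ on $[T,+\infty)$. We show that every solution with $\kappa\le k\le M$ and $p>0$ satisfies $\kappa<k<M$ and $p_-<p<p_+$, for positive constants $p_\pm$ independent of $T\ge0$. We use repeatedly that $\dot p\le\rho p$.

\smallskip

\textbf{Step 1}: $k<M$ and $p>p_-$. If $k(t)=M$ then $t>0$ and $\dot k(t)<0$, which is impossible. If $t\ge T-1$, then $p(t)\ge e^{-\rho}\bar p$. Otherwise consumption is at least $c(e^\rho p(t))$ on $[t,t+1]$, while its integral there is at most $M+f(M)$. This bounds $p(t)$ from below.

\smallskip

\textbf{Step 2}: $k>\kappa$. Suppose that $k(t_1)=\kappa$, and write $p_1:=p(t_1)$, $c_1:=c(p_1)$. Since $\dot k(t_1)\le0$, we have $c_1\ge c_\kappa$, that is $p_1\le e^{-\rho}\bar p$. Hence $t_1\le T-1$ and $\dot k(t_1)=0$. Let
\[w(s):=k(t_1+s)-\kappa\ge0,\qquad W(s):=\max_{[0,s]}w,\qquad\alpha(s):=\int_0^sA.\]
As $A$ is nonincreasing, the contribution of the times before $t_1$ to $A*(f(k)-f(\kappa))$ does not increase after $t_1$. Therefore
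\begin{equation}\label{w}
\dot w(s)\le\beta\alpha(s)W(s)+c_1-c(p(t_1+s)).
\end{equation}
If $\dot p(t_1)<0$, the right-hand side is negative for small $s>0$, because $W(s)=o(s)$. This is impossible, so $\beta A^\star p(t_1)\le\rho p_1$.

Fix $a_0,s_0>0$ such that $A_\lambda\ge a_0$ on $(0,s_0)$. By (R2), fix $N$ such that $U'(c)\le NU'(4c)$ for all $c$. Let $h:=2N\rho/(a_0\beta)$. As $\kappa\to0$, $h$ tends to $0$ and $h\beta$ is constant. We choose $\kappa$ so that
\[2h\le\min(1,s_0),\qquad e^{2\rho h}\le2,\qquad2h\beta\alpha(2h)\le\tfrac14.\]
The bound on $A^\star p(t_1)$ implies that $p\le p_1/(2N)$ somewhere in $[t_1,t_1+h]$. Thus $p\le p_1/N$ and $c(p)\ge4c_1$ on $[t_1+h,t_1+2h]$. Integrating \eqref{w}, we first get $W(2h)\le W(2h)/4+2hc_1$, so that $W(2h)\le3hc_1$. We then get
\[w(2h)\le\tfrac34hc_1+2hc_1-4hc_1<0,\]
a contradiction.

\smallskip

\textbf{Step 3}: $p<p_+$. The state equation preserves order. Its solution with constant history $\kappa$ and constant consumption $c_\kappa/2$ is nondecreasing, and converges to a root of $f(k)-\delta k=c_\kappa/2$. This root exceeds $k^*$, since $f(k)-\delta k$ increases on $[\kappa,k^*]$. By comparison, there is $T_0>0$ such that $k(t)>k^*$ whenever $t\ge T_0$ and $c(p)\le c_\kappa/2$ on $[t-T_0,t]$.

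Let $t$ maximize $e^{(\beta+1)\min(t,T_0)}p(t)$ over $[0,T]$. It is enough to bound $p(t)$, and we may assume that $t<T$. Then $p\le p(t)$ after time $t$, so that
\[\dot p(t)\ge\big(\rho-\hat af'(k(t))\big)p(t)\ge-\beta p(t).\]
Maximality therefore forces $t\ge T_0$, and then $\dot p(t)\le0$ forces $k(t)\le k^*$. Hence $c(p)>c_\kappa/2$ somewhere in $[t-T_0,t]$, and $p(t)\le e^{\rho T_0}U'(c_\kappa/2)$.

\smallskip

\textbf{Step 4}: existence and optimality. Integrate the first equation from $0$ and the second from $T$, and rescale $[0,T]$ to $[0,1]$. This gives a fixed point problem for a compact map, depending continuously on $T$, on the box $\{\kappa\le k\le M,\ p_-\le p\le p_+\}$ of $C([0,1])^2$. There is no fixed point on the boundary, and for $T=0$ the map is a constant interior to the box. By the Leray-Schauder theorem there is a solution for every $T$. Letting $T\to+\infty$ and using Ascoli's theorem, we get a solution of \eqref{sysram} on $\R_+$ in the same box.

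Let $(\tilde k,\tilde c)$ be admissible, so that $\tilde k\le M$, and let $c:=c(p)$. By concavity and an integration by parts,
\[\begin{split}
\int_0^{+\infty}e^{-\lambda t}\big(U(\tilde c)-U(c)\big)&\le\int_0^{+\infty}e^{-\lambda t}p\,(\tilde c-c)\\
&=\int_0^{+\infty}e^{-\lambda t}(A^\star p)\big(f(\tilde k)-f(k)-f'(k)(\tilde k-k)\big)\le0.
\end{split}\]
The first inequality is strict unless $\tilde c=c$ a.e.
\end{proof}

\subsection{The turnpike theorem}

\begin{thm}\label{ramsey}
Assume that (R1)--(R3) hold. For all $\lambda,\delta>0$, the solution of \eqref{pbram} satisfies $(k(t),c(t))\to(k^*,c^*)$ as $t\to+\infty$.
\end{thm}

\begin{proof}
Let $\gamma:=1/f'(k)$, and let $m>0$ denote constants provided by proposition \ref{bounds}. Then $\gamma$ is an increasing function of $f(k)$, and $\dot\gamma\dot k\ge m\dot k^2$. Moreover $k\dot\gamma$ is the derivative of a bounded function. By lemma \ref{mono},
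\[\int_0^Tc\,\dot\gamma=\int_0^T\big(A*f(k)-\delta k-\dot k\big)\dot\gamma\le C-m\int_0^T\dot k^2.\]
The second equation of \eqref{sysram} reads $\gamma=(A^\star p+\gamma\dot p)/(\rho p)$. Let $\eta$ be a primitive of the positive function $-c'(p)/(\rho p)$. By remark \ref{reverse},
\[\int_0^T\gamma\,\dot c=-\int_0^T(A^\star p)\frac{d}{dt}\eta(p)-\int_0^T\gamma\,\eta'(p)\,\dot p^2\le C-m\int_0^T\dot p^2.\]
The left-hand sides add up to $[c\gamma]_0^T$, which is bounded. Hence $\dot k,\dot p\in L^2(\R_+)$. Every locally uniform limit of translates $(k,p)(\cdot+t_n)$, $t_n\to+\infty$, is thus a positive constant solution of \eqref{sysram}. The only such solution is $(k^*,U'(c^*))$.
\end{proof}

\section{Variants and concluding remarks}\label{variants}

\subsection{Volterra state equations}

We now replace the state equation in \eqref{pb} by
\begin{equation}\label{volt}
x=A*u,
\end{equation}
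where the past of $u$ is prescribed, with values in $K$. In vintage models $u$ is investment and $A$ is the survival function of capital. In habit models $u$ is consumption and $x$ is the habit. The fractional equation $D^\alpha x=u-x$, $0<\alpha<1$, corresponds to the completely monotone kernel with Laplace transform $1/(1+\zeta^\alpha)$.

As in proposition \ref{pmp}, there is a unique optimal control. It satisfies \eqref{max} with $p:=-A^\star q$, and $x,u,p,q$ are bounded and uniformly continuous on $\R_+$. Steady states are again defined by the constant solutions of this system.

\begin{thm}\label{volterra}
Assume that (H1)--(H3) hold, that $A\neq0$, and that either
\begin{enumerate}
\item $d=1$ and $A$ is completely monotone, or
\item $L$ is separable and $A$ is bounded and nonincreasing.
\end{enumerate}
Then, for every $\lambda>0$ and every history, each limit point as $t\to+\infty$ of the optimal state for \eqref{volt} is a steady state.
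\end{thm}

\begin{proof}
It is enough to show that $x$ is constant in every limit of translates of the optimal path. Indeed, in case 1 we shall also find that $u$ is constant, and in case 2 $q=\nabla L_1(x)$. In both cases $q$, $p$ and $u$ are then constant.

1. We first check that $x,u,p,q$ have locally bounded variation. For a function $g$ on $\R_+$, extended by $0$, let
\[\omega_g(h):=\sup_{T\in\R}\int_T^{T+1}|g(t+h)-g(t)|\,dt.\]
The contribution of the history to $x$ varies by at most $C\int_t^{t'}A$ between the times $t$ and $t'$. Write $A$ as the sum of $\min(A,N)$, which has bounded variation, and of a kernel of $L^1$ norm at most $\eps$, and do the same for $A_\lambda$. This gives
\[\omega_x+\omega_p\le\eps(\omega_u+\omega_q)+C_\eps h.\]
Since $u$ and $q$ are Lipschitz functions of $(x,p)$, we also have $\omega_u+\omega_q\le C(\omega_x+\omega_p+h)$. Taking $\eps$ small, we find that all four quantities are $O(h)$, as claimed.

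Lemma \ref{area} now gives $\int_0^Tu\,dx\le C$. Let $w_\delta:=e^{-\delta\cdot}*u$, so that $u=\dot w_\delta+\delta w_\delta$, $|w_\delta|\le C/\delta$ and $x=\int w_\delta\,d\mu(\delta)$. By integration by parts and Fubini's theorem,
\[\int_0^Tu\,dx=\int\Big(\int_0^T\dot w_\delta^2\,dt+\frac\delta2\big[w_\delta^2\big]_0^T\Big)d\mu(\delta).\]
The boundary terms are bounded by \eqref{cm}. Hence $\dot w_\delta\in L^2(\R_+)$ for some $\delta>0$. In every limit of translates $w_\delta$ is constant, and so are $u$ and $x$.

2. We have $p\in\partial\Phi(u)$, where $\Phi=L_2$ on $K$ and $\Phi=+\infty$ elsewhere. Strong convexity adds a positive multiple of $\int|u(t)-u(t-s)|^2d\nu(s)$ to the right-hand side of \eqref{pointwise}. By the Cauchy-Schwarz inequality, for some $m>0$,
\[p\cdot\dot x\ge\frac{d}{dt}A*L_2(u)+m|\dot x|^2.\]
Similarly $x\in\partial L_1^*(q)$, where $L_1^*$ is the Legendre transform, and \eqref{pointwise} in reversed time gives $x\cdot\dot p\ge-\frac{d}{dt}A^\star L_1^*(q)$. Adding and integrating, we obtain $\dot x\in L^2(\R_+)$.
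\end{proof}

\subsection{An open question}

For separable costs, theorem \ref{separable} determines exactly which kernels exclude cycles for all $d$, $b$ and $\lambda$. For scalar problems with a general convex cost we only have a sufficient condition. Theorem \ref{winding} shows that complete monotonicity is necessary for the winding inequality, but not that it is necessary for convergence. In particular, we do not know whether theorem \ref{scalar} holds for all nonincreasing kernels.

\end{document}
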